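\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\numberwithin{equation}{section}

\title{\textbf{Strong convergence of inexact JKO and proximal-gradient algorithms in the Wasserstein space}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
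\maketitle

\begin{abstract}
For functionals that are convex along generalized geodesics, the inexact Jordan--Kinderlehrer--Otto (JKO) scheme is known to converge to a minimizer in $W_p$ for every $p<2$. This paper treats the endpoint $p=2$. We prove convergence in $W_2$ when the objective is the sum of an arbitrary lower semicontinuous totally convex functional and an entropy, porous medium or fast diffusion energy with exponent $q>\max\{1-1/d,\,d/(d+2)\}$. We only need a minimizer, summable errors and nonsummable stepsizes. The result is sharp: it fails at McCann's exponent $q=1-1/d$ for every $d\ge3$, and it fails in every dimension, even with exact steps, if only convexity along generalized geodesics is assumed. In that general setting we improve the known rate from $O(1/\sigma_n)$ to $o(1/\sigma_n)$, where $\sigma_n$ is the sum of the stepsizes. The convergence results extend to the proximal-gradient algorithm, with no absolute continuity assumption.
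\end{abstract}

\section{Introduction}

Let $\cG$ be a functional on the space $\PP$ of probability measures with finite second moment. The JKO scheme \cite{JKO,AGS} with stepsizes $\tau_n>0$ is the iteration
\begin{equation}\label{eq:jko}
\mu_{n+1}=J_{\tau_n}(\mu_n):=\argmin_{\nu\in\PP}\Big\{\cG(\nu)+\frac1{2\tau_n}W_2^2(\nu,\mu_n)\Big\}.
\end{equation}
It discretizes the Wasserstein gradient flow of $\cG$, and it is also the proximal point algorithm for minimizing $\cG$. We study its long-time behavior under the usual assumption:
\begin{itemize}
\item[\textbf{(H)}] $\cG:\PP\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex along generalized geodesics, and it has a minimizer.
\end{itemize}

Naldi and Savar\'e \cite{NS} proved that the exact scheme converges weakly to a minimizer, which amounts to convergence in $W_p$ for all $p<2$. Di Marino, Naldi and Villa \cite{DNV} extended this to variable stepsizes and to steps computed with errors. More recently, Cherf, Coudreuse, Farinelli, Di Marino, Naldi and Santambrogio \cite{CCFDNS} showed that $J_\tau$ is nonexpansive.

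These results do not give convergence in $W_2$, the distance that defines the scheme. They leave open whether a vanishing amount of mass can run to infinity and carry part of the second moment with it. In that case even the variance of $\mu_n$ would have the wrong limit. Uniform convexity, or a weaker modulus of convexity, rules this out \cite{AGS,CMV}. For plain convexity, the examples of Baillon \cite{Baillon} and G\"uler \cite{Guler} show that strong convergence can fail in Hilbert spaces, so nonexpansivity does not decide the question. Compactness does not decide it either. For the free energy $\int|x|\,d\mu+\mathrm{Ent}(\mu)$, translating a fraction $R^{-2}$ of the minimizer by a distance $R\to\infty$ produces a bounded minimizing sequence with no $W_2$-convergent subsequence.

\subsection{Inexact JKO}

Following \cite{DNV}, we consider sequences with a \emph{distance-type error}
\begin{equation}\label{eq:err1}
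W_2(\mu_{n+1},J_{\tau_n}(\mu_n))\le\epsilon_n,
\end{equation}
or with a \emph{variational-type error}, normalized as in \cite[Section 3.2]{DNV},
\begin{equation}\label{eq:err2}
\cG(\mu_{n+1})+\frac{W_2^2(\mu_{n+1},\mu_n)}{2\tau_n}\le\min_\nu\Big\{\cG(\nu)+\frac{W_2^2(\nu,\mu_n)}{2\tau_n}\Big\}+\frac{\epsilon_n^2}{2\tau_n}.
\end{equation}
The second condition implies the first. We put $\sigma_n=\sum_{i<n}\tau_i$ and assume
\begin{equation}\label{eq:sum}
\sum_n\epsilon_n<\infty,\qquad\sum_n\tau_n=\infty.
\end{equation}
The main result of \cite{DNV} (Theorem 1.1 there) assumes (H), \eqref{eq:err1}, \eqref{eq:sum} and
\begin{equation}\label{eq:weighted}
\sum_{n\ge1}\frac{\sigma_n}{\tau_n}\,\epsilon_{n-1}^2<\infty.
\end{equation}
It gives $\cG(J_{\tau_n}(\mu_n))-\min\cG=O(1/\sigma_n)$ and convergence in $W_p$ for $p<2$.

To state our results, let $U(r)=r^q/(q-1)$ for $q\neq1$ and $U(r)=r\log r$ for $q=1$. For a measure with Lebesgue decomposition $\nu=\rho\,dx+\nu^s$, set
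\[
\cU_q(\nu)=\int U(\rho)\,dx,\qquad\text{except that }\cU_q(\nu)=+\infty\text{ if }q\ge1\text{ and }\nu^s\ne0.
\]
We call $q$ \emph{admissible} if $q\ge1-1/d$ and $q>d/(d+2)$. The first inequality is McCann's convexity condition \cite{McCann}, and the second ensures that $\cU_q>-\infty$ on $\PP$. The endpoint $1-1/d$ is admissible exactly when $d\ge3$. A functional is \emph{totally convex} if it is convex along the interpolation induced by every coupling \cite{CSS,Parker}. Potential and interaction energies with convex integrands have this property, and so do their sums and suprema.

\begin{theorem}[Strong convergence]\label{thm:strong}
Let $\cG=\Phi+\kappa\,\cU_q$, where $\Phi:\PP\to(-\infty,+\infty]$ is lower semicontinuous and totally convex, $\kappa\ge0$, and $q\ne1-1/d$ is admissible. Suppose that $\cG$ is proper and has a minimizer. If $\{\mu_n\}_n$ satisfies \eqref{eq:err1} and \eqref{eq:sum}, then there is $\mu^*\in\argmin\cG$ such that
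\[
W_2(\mu_n,\mu^*)\to0 .
\]
\end{theorem}

For $\kappa=0$ we mean $\cG=\Phi$. The theorem covers every sum of the potential, interaction and entropy functionals given as examples in \cite[Section 2]{DNV}. It needs no smoothness, strict convexity or growth of $\Phi$, and it does not use \eqref{eq:weighted}. The next result shows that some structure beyond (H) is necessary, and that the excluded exponent is a true exception.

\begin{theorem}[Sharpness]\label{thm:sharp}
In each of the following cases there are a functional $\cG$ satisfying \emph{(H)}, with $\delta_0\in\argmin\cG$, and a sequence satisfying \eqref{eq:err1}--\eqref{eq:weighted} that converges to $\delta_0$ narrowly but not in $W_2$.
\begin{enumerate}
\item The dimension $d\ge1$ and the stepsizes, with $\sum_n\tau_n=\infty$, are prescribed, and $\epsilon_n=0$. If $d=1$, then $\cG$ is finite and Lipschitz.
\item The dimension $d\ge3$ is prescribed, $\cG=\Phi+\cU_{1-1/d}$ with $\Phi$ Lipschitz and totally convex, and the stepsizes and errors are suitably chosen.
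\end{enumerate}
\end{theorem}

Thus the range $p<2$ in \cite{DNV} is optimal under (H) alone. The error condition and the rate can still be improved in that generality.

\begin{theorem}[General functionals]\label{thm:general}
Assume \emph{(H)}, \eqref{eq:err1} and \eqref{eq:sum}. Then $\{\mu_n\}_n$ converges to a minimizer in $W_p$ for all $p\in[1,2)$, and
\begin{equation}\label{eq:rate}
\cG(J_{\tau_n}(\mu_n))-\min\cG\le\frac{\omega_n+o(1)}{\sigma_{n+1}},\qquad
\omega_n:=\sum_{i\le n:\ 2\sigma_i>\sigma_{n+1}}\frac{\sigma_i}{\tau_i}\,\epsilon_{i-1}^2 .
\end{equation}
In particular, the rate is $O(1/\sigma_{n+1})$ if $\{\omega_n\}_n$ is bounded, and $o(1/\sigma_{n+1})$ under \eqref{eq:weighted}. Under \eqref{eq:err2}, estimate \eqref{eq:rate} also holds for $\cG(\mu_{n+1})$, with $\epsilon_i$ in place of $\epsilon_{i-1}$.
\end{theorem}

The convergence statement in Theorem~\ref{thm:general} can also be reduced to the exact scheme by the nonexpansivity proved in \cite{CCFDNS}, as is done in Hilbert spaces \cite{BL}. We give a short direct proof, because we need its estimates later.

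\subsection{Inexact proximal-gradient}

For $\cG=\cE_F+\cH$, where $\cE_F(\mu)=\int F\,d\mu$ and $F$ is smooth and convex, the proximal-gradient algorithm \cite{SKL} makes an explicit step for $F$ followed by a JKO step for $\cH$. Its inexact version is shown in \cite[Section 4]{DNV} to converge weakly when $\sum_n\sigma_n\epsilon_{n-1}/\tau_n<\infty$ and all measures in the domain of $\cH$ have a density. The authors conjecture that the last assumption can be weakened or removed. Theorem~\ref{thm:pg} removes both assumptions, and gives convergence in $W_2$ when $\cH$ has the form considered in Theorem~\ref{thm:strong}.

\subsection{Contributions and structure of the paper}

The main contributions are Theorems~\ref{thm:strong} and~\ref{thm:sharp}. Together they determine the admissible exponents for which the inexact scheme always converges in $W_2$. The proofs have three ingredients.
\begin{itemize}
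\item We measure the second moment at scale $2^j$ by an interaction energy that a totally convex term cannot increase. The one-step estimate is a variant of the flow interchange technique \cite{MMS}, and it uses the monotonicity of totally convex functionals in the convex order \cite{DFN}.
\item Diffusion can increase these energies. We show that the total increase, over all scales at which a fixed summable threshold is exceeded, is controlled by the optimality gap. For this we borrow the log-concave and $s$-concave projections from statistics \cite{DSS,KM,HW}.
\item The counterexamples use Baillon's idea \cite{Baillon} of a trajectory that rotates through successive coordinate planes. Here the coordinates are small masses at widely separated distances. At $q=1-1/d$ the internal energy is homogeneous of degree one under dilations, which allows such masses to be rescaled almost independently.
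\end{itemize}
Section~\ref{sec:prel} collects known facts. Section~\ref{sec:jko} proves Theorems~\ref{thm:general} and~\ref{thm:strong}, Section~\ref{sec:fail} proves Theorem~\ref{thm:sharp}, and Section~\ref{sec:pg} treats the proximal-gradient algorithm.

\section{Preliminaries}\label{sec:prel}

We write $M_2(\mu)=\int|x|^2d\mu$, $D(\cG)=\{\cG<\infty\}$, $B_R$ for the open ball of radius $R$ about the origin, and $|K|$ for the volume of a set $K$. Boundedness and lower semicontinuity refer to $W_2$. A bounded sequence has narrowly convergent subsequences, and for bounded sequences narrow convergence is equivalent to convergence in $W_p$, $1\le p<2$. Convergence in $W_2$ is equivalent to narrow convergence together with uniform integrability of $|x|^2$ \cite[Section 7.1]{AGS}.

\begin{defi}[Convexity]
For random vectors $X_0\sim\mu_0$ and $X_1\sim\mu_1$, let $\mu_t$ be the law of $(1-t)X_0+tX_1$, and consider the inequality
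\[
\cG(\mu_t)\le(1-t)\cG(\mu_0)+t\,\cG(\mu_1),\qquad t\in[0,1].
\]
The functional $\cG$ is \emph{totally convex} if this holds for every square-integrable pair $(X_0,X_1)$. It is \emph{convex along generalized geodesics} if, for all $\mu_0,\mu_1,\eta\in\PP$, it holds for some triple $(Y,X_0,X_1)$ in which $Y\sim\eta$ and both $(Y,X_0)$ and $(Y,X_1)$ are optimal couplings.
\end{defi}

\begin{theorem}\label{thm:known}
Let $\cG$ be proper, lower semicontinuous and convex along generalized geodesics.
\begin{itemize}
\item[(i)] For all $\mu\in\PP$ and $\tau>0$, the minimizer $\nu=J_\tau(\mu)$ exists and is unique, and
\begin{equation}\label{eq:evi}
W_2^2(\nu,\eta)+W_2^2(\nu,\mu)+2\tau\big(\cG(\nu)-\cG(\eta)\big)\le W_2^2(\mu,\eta)\qquad\text{for all }\eta\in D(\cG).
\end{equation}
\item[(ii)] If a bounded sequence $\{\mu_n\}_n$ converges narrowly to $\mu$, then $\cG(\mu)\le\liminf_n\cG(\mu_n)$. Moreover, for every $\eta\in\PP$, the Opial inequality holds:
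\[
W_2^2(\mu,\eta)+\liminf_nW_2^2(\mu_n,\mu)\le\liminf_nW_2^2(\mu_n,\eta).
\]
\end{itemize}
\end{theorem}

Part (i) goes back to \cite[Theorem 4.1.2]{AGS}; for arbitrary $\mu$ see \cite[Theorem 2.13]{DNV} and \cite[Proposition 3.1, Lemma 3.9]{CCFDNS}. Part (ii) is \cite[Theorems 4.2 and 5.1]{NS}. Taking $\eta=\mu_{n+1}$ in \eqref{eq:evi} shows that \eqref{eq:err2} implies \eqref{eq:err1}.

We write $\mu\preceq\nu$ if $\int\phi\,d\mu\le\int\phi\,d\nu$ for all convex $\phi:\R^d\to\R$.

\begin{lemma}[{\cite[Theorem 2.6]{DFN}}]\label{lem:order}
If $\Phi$ is lower semicontinuous and totally convex and $\mu\preceq\nu$, then $\Phi(\mu)\le\Phi(\nu)$.
\end{lemma}
\begin{proof}
By Strassen's theorem there are $X\sim\mu$ and $Y_1,Y_2,\ldots\sim\nu$, conditionally i.i.d.\ given $X$, with $\E[Y_i\,|\,X]=X$. The averages $(Y_1+\dots+Y_N)/N$ converge to $X$ in $L^2$, and their laws have energy at most $\Phi(\nu)$.
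\end{proof}

For admissible $q$, the functional $\cU_q$ is lower semicontinuous and convex along generalized geodesics; see \cite[Proposition 9.3.9]{AGS}, and \cite[Lemma 3.8]{CCFDNS} for bases outside the domain. Hence so is $\Phi+\kappa\,\cU_q$. For $q<1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\int_K\rho^q\le|K|^{1-q},\qquad
\int_{|x|>R}\rho^q\le M_2(\nu)^q\Big(\int_{|x|>R}|x|^{-\frac{2q}{1-q}}dx\Big)^{1-q},
\end{equation}
and the last integral is finite because $q>d/(d+2)$. We also use McCann's change of variables formula \cite[Theorem 4.4]{McCann}. If $\varphi$ is convex, $q\neq1$, and both $\nu=\rho\,dx$ and $(\nabla\varphi)_\#\nu$ are absolutely continuous, then
\begin{equation}\label{eq:mccann}
\cU_q\big((\nabla\varphi)_\#\nu\big)=\frac1{q-1}\int\rho^q\,(\det D^2\varphi)^{1-q}\,dx,
\end{equation}
where $D^2\varphi$ is the Alexandrov Hessian.

\section{Inexact JKO}\label{sec:jko}

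In this section we assume (H) and \eqref{eq:sum}, and we subtract a constant so that $\min\cG=0$.

\subsection{Weak convergence and rates}

The first lemma applies to $\nu_n=J_{\tau_n}(\mu_n)$ by \eqref{eq:evi}. We state it in a form that can be reused in Section~\ref{sec:pg}.

\begin{lemma}\label{lem:weak}
Let $\mu_n\in\PP$ and $\nu_n\in D(\cG)$ satisfy $W_2(\mu_{n+1},\nu_n)\le\epsilon_n$ and
\begin{equation}\label{eq:abstract}
W_2^2(\nu_n,\eta)+2\tau_n\big(\cG(\nu_n)-\cG(\eta)\big)\le W_2^2(\mu_n,\eta)\qquad\text{for all }\eta\in D(\cG).
\end{equation}
Then both sequences are bounded, $\sum_n\tau_n\cG(\nu_n)<\infty$, $\{\mu_n\}_n$ converges narrowly to a minimizer, and $\sigma_{n+1}\cG(\nu_n)\le\omega_n+o(1)$.
\end{lemma}
\begin{proof}
For a minimizer $\eta$ we have
\[
W_2(\mu_{n+1},\eta)\le W_2(\nu_n,\eta)+\epsilon_n\le W_2(\mu_n,\eta)+\epsilon_n .
\]
So $W_2(\mu_n,\eta)$ converges, both sequences are bounded, and $W_2^2(\mu_{n+1},\eta)\le W_2^2(\nu_n,\eta)+C\epsilon_n$. Summing \eqref{eq:abstract} gives $\sum_n\tau_n\cG(\nu_n)<\infty$.

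Fix $\ell>0$ and let $d_n$ be the distance from $\mu_n$ to $\{\cG\le\ell\}$. If $\cG(\nu_n)\le\ell$, then $d_{n+1}\le\epsilon_n$. Otherwise \eqref{eq:abstract} gives $W_2(\nu_n,\eta)\le W_2(\mu_n,\eta)$ for all $\eta\in\{\cG\le\ell\}$, so $d_{n+1}\le d_n+\epsilon_n$. The first case occurs infinitely often because $\sum_n\tau_n=\infty$. Hence $d_n\to0$. By Theorem~\ref{thm:known}(ii), every narrow cluster point of $\{\mu_n\}_n$ lies in $\{\cG\le\ell\}$ for all $\ell>0$, so it is a minimizer. If $\mu,\mu'$ are two cluster points, then $W_2(\mu_n,\mu)$ and $W_2(\mu_n,\mu')$ converge. Adding the Opial inequalities along the two subsequences yields $\mu=\mu'$.

Finally, \eqref{eq:abstract} with $\eta=\nu_{n-1}$ gives $\cG(\nu_n)\le\cG(\nu_{n-1})+\epsilon_{n-1}^2/(2\tau_n)$. Let $m=m(n)$ be the largest index with $2\sigma_m\le\sigma_{n+1}$. For $m\le k\le n$,
\[
\cG(\nu_n)\le\cG(\nu_k)+\sum_{i=m+1}^n\frac{\epsilon_{i-1}^2}{2\tau_i}\le\cG(\nu_k)+\frac{\omega_n}{\sigma_{n+1}} .
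\]
We average over these $k$ with the weights $\tau_k$, whose sum is at least $\sigma_{n+1}/2$. This gives $\sigma_{n+1}\cG(\nu_n)\le\omega_n+2\sum_{k\ge m}\tau_k\cG(\nu_k)$, and $m(n)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Lemma~\ref{lem:weak} settles distance-type errors; note that \eqref{eq:weighted} implies $\omega_n\to0$. Now assume \eqref{eq:err2}. Summing \eqref{eq:evi} instead of \eqref{eq:abstract} shows that $2\tau_n\cG(\nu_n)+W_2^2(\nu_n,\mu_n)$ is summable, so $\sum_n\tau_n\cG(\mu_{n+1})<\infty$. Testing \eqref{eq:err2} with $\nu=\mu_n$ gives $\cG(\mu_{n+1})\le\cG(\mu_n)+\epsilon_n^2/(2\tau_n)$. The same averaging argument applies.
\end{proof}

\subsection{Tail energies}

Fix a convex $\theta\in C^2([0,\infty))$ with $\theta=0$ on $[0,2]$ and $\theta'=1$ on $[3,\infty)$. For integers $j\ge0$ and $\nu=\rho\,dx+\nu^s$, define
\[
\psi_j(z)=4^j\theta(2^{-j}|z|),\qquad
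\cI_j(\nu)=\iint\psi_j(x-y)\,d\nu(x)\,d\nu(y),\qquad
\Pi_j(\nu)=\int\rho^q\,(\Delta\psi_j*\nu)\,dx .
\]
Each $\psi_j$ is convex with bounded Hessian, and
\begin{equation}\label{eq:psi}
2^j(|z|-3\cdot2^j)_+\le\psi_j(z)\le2^j(|z|-2^{j+1})_+,\qquad
0\le\Delta\psi_j(z)\le C\frac{2^j}{|z|}\mathbf 1_{\{|z|>2^{j+1}\}} .
\end{equation}
Also $\sum_j\Delta\psi_j\le C$ and $\sum_j|\nabla\psi_j(z)|\le|z|$. Applying the last bound to two independent copies of an optimal coupling, we get
\begin{equation}\label{eq:lip}
\sum_j|\cI_j(\mu)-\cI_j(\nu)|\le8\sqrt M\;W_2(\mu,\nu)\qquad\text{if }M_2(\mu),M_2(\nu)\le M .
\end{equation}
Taking $\nu=\delta_0$ shows that $\sum_j\cI_j(\mu)<\infty$.

\begin{lemma}\label{lem:step}
Let $\Phi$ be lower semicontinuous and totally convex, and let $\nu$ be the JKO step of size $\tau$ from $\mu$ for the proper functional $\Phi+\kappa\,\cU_q$. Then
\[
\cI_j(\nu)\le\cI_j(\mu)+2\kappa\tau\,\Pi_j(\nu)\qquad\text{for all }j\ge0,
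\]
where the last term is absent if $\kappa=0$.
\end{lemma}
\begin{proof}
We have $\nabla\psi_j(z)=\alpha(z)z$ with $\alpha$ even and $0\le\alpha\le1$. Let $v=\nabla\psi_j*\nu$ and $T_s=I-sv$. For $s\in[0,1]$ and convex $\phi\in L^1(\nu)$, Jensen's inequality gives
\[
\phi(T_sx)\le\phi(x)+s\int\alpha(x-y)\big(\phi(y)-\phi(x)\big)\,d\nu(y).
\]
By symmetry, the last term has zero integral with respect to $\nu$. Hence $(T_s)_\#\nu\preceq\nu$, and $\Phi((T_s)_\#\nu)\le\Phi(\nu)$ by Lemma~\ref{lem:order}.

Since $Dv$ is bounded, $T_s$ is a diffeomorphism for small $s$. If $\kappa>0$, a change of variables gives $\cU_q((T_s)_\#\nu)=\cU_q(\nu)+s\Pi_j(\nu)+O(s^2)$. Let $(X,Y)$ be an optimal coupling of $\mu$ and $\nu$. We compare $\nu$ with $(T_s)_\#\nu$ in \eqref{eq:jko}, using the coupling $(X,T_sY)$, and let $s\downarrow0$. This yields
\[
\E\langle v(Y),Y-X\rangle\le\kappa\tau\,\Pi_j(\nu).
\]
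If $(X',Y')$ is an independent copy of $(X,Y)$, the convexity of $\psi_j$ gives
\[
\cI_j(\nu)-\cI_j(\mu)\le\E\big\langle\nabla\psi_j(Y-Y'),(Y-X)-(Y'-X')\big\rangle=2\,\E\langle v(Y),Y-X\rangle.\qedhere
\]
\end{proof}

\subsection{Tails of almost minimizers}

Let $\cG$ be as in Theorem~\ref{thm:strong}, with $\kappa>0$. When $q<1$ we write $\beta=1/(1-q)$, so that the assumption $q>1-1/d$ reads $\beta>d$.

Our aim is to bound $\Pi_j(\nu)$ in terms of $\cG(\nu)$. We first compare $\nu$ with a density that has convex superlevel sets. Let $U^*(s)=\sup_{r\ge0}\{rs-U(r)\}$ and $g=(U^*)'$. Explicitly, $U^*=g^q$, where
\[
g(s)=e^{s-1}\ \text{ if }q=1,\qquad g(s)=\Big(\frac{q-1}q\,s\Big)_+^{1/(q-1)}\ \text{ if }q\ne1 .
\]
Here $g(-\infty)=0$, and $g=+\infty$ on $[0,\infty)$ when $q<1$. The next lemma is a version of the projections studied in \cite{DSS,KM,HW}. We include a proof that covers all our exponents.

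\begin{lemma}\label{lem:proj}
Let $\nu=\rho\,dx+\nu^s\in D(\cG)$ with $\int\rho>0$. There is a lower semicontinuous convex $V:\R^d\to(-\infty,+\infty]$, strictly positive if $q<1$, with the following properties. The function $\hat\rho=g(-V)$ is the density of a probability measure $\hat\nu\preceq\nu$, we have $\cG(\hat\nu)\le\cG(\nu)$, and
\begin{equation}\label{eq:B}
\cB(V):=\int\big[U(\rho)+V\rho+U^*(-V)\big]dx+\int V\,d\nu^s\le\frac{\cG(\nu)}\kappa .
\end{equation}
Both integrands are nonnegative, with the convention $0\cdot\infty=0$.
\end{lemma}
\begin{proof}
We minimize $\cB$ over lower semicontinuous convex functions, required to be nonnegative if $q<1$. The integrands are nonnegative by Young's inequality and because $\nu^s=0$ for $q\ge1$. Moreover $\cB(1+|x|^2)<\infty$.

A minimizing sequence $\{V_k\}_k$ has a subsequence that epi-converges to a lower semicontinuous convex $V:\R^d\to[-\infty,+\infty]$. Along it, $V_k\to V$ almost everywhere and $V\le\liminf_kV_k$ everywhere \cite[Theorems 7.6 and 7.17]{RW}. Where $\rho>0$, the bracket in \eqref{eq:B} tends to $+\infty$ as $V\to\pm\infty$. Fatou's lemma therefore shows that $V$ is finite almost everywhere on $\{\rho>0\}$, hence proper, and that $V$ is a minimizer. In particular $V$ is bounded on some ball. The bracket is at least $U(\rho)-\frac12U(2\rho)+\frac12U^*(-V)$, so $U^*(-V)$ is integrable and $V\in L^1(\nu)$.

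Suppose that $\phi\in L^1(\nu)$ and that, for small $t>0$, $V+t\phi$ is a competitor with $\cB(V+t\phi)<\infty$. The quotients $(U^*(-V-t\phi)-U^*(-V))/t$ decrease to $-\phi\hat\rho$ as $t\downarrow0$. By monotone convergence and minimality, $\phi\hat\rho$ is integrable and
\begin{equation}\label{eq:EL}
\int\phi\,\hat\rho\,dx\le\int\phi\,d\nu .
\end{equation}
The choices $\phi=1$ and $\phi=|x|^2$ show that $\hat\rho$ has finite mass and second moment. If $q<1$, this forces $V>0$. Indeed, if $V(x)=0$, then by convexity $V(y)\le C|y-x|$ on an open truncated cone with vertex $x$. There $\hat\rho(y)\ge c|y-x|^{-\beta}$, which is not integrable.

Thus $V$ is locally bounded below, by a positive constant if $q<1$. Consequently \eqref{eq:EL} applies to $\phi+\varepsilon|x|^2$ for every finite convex $\phi\in L^1(\nu)$ and $\varepsilon>0$, since this function is nonnegative outside a bounded set. Letting $\varepsilon\downarrow0$ shows that $\hat\nu$ is a probability measure and $\hat\nu\preceq\nu$.

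We may also take $\phi=-V$. The integrability of $U^*(-(1-t)V)$ follows from homogeneity if $q\ne1$. If $q=1$, it follows from $(1-t)V(x)\ge V((1-t)x+tx_0)-tV(x_0)$, where $V(x_0)<\infty$. Hence $\int V\,d\nu\le\int V\hat\rho$. Since $V\hat\rho+U^*(-V)=-U(\hat\rho)$, Lemma~\ref{lem:order} gives
\[
0\le\kappa\,\cB(V)\le\kappa\big(\cU_q(\nu)-\cU_q(\hat\nu)\big)\le\cG(\nu)-\cG(\hat\nu)\le\cG(\nu).\qedhere
\]
\end{proof}

Fix a minimizer $\bar\mu$ and a number $M\ge M_2(\bar\mu)$. In the rest of this subsection, constants depend only on $d,q,\kappa,\Phi,\bar\mu$ and $M$. By Lemma~\ref{lem:order}, $\Phi(\nu)$ is at least the value of $\Phi$ at the Dirac mass at the mean of $\nu$. By lower semicontinuity, $\Phi$ is therefore bounded below on $\{M_2\le M\}$. Together with \eqref{eq:holder}, this gives
\begin{equation}\label{eq:pressure}
\max\Big\{\cU_q(\nu),\int\rho^q\Big\}\le C\big(1+\cG(\nu)\big)\qquad\text{if }M_2(\nu)\le M .
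\end{equation}
We regularize the tail of $\bar\mu$ by setting
\[
m_j=\sum_{i\ge j}3^{i-j}\Big(\bar\mu\big(\{|y|>2^{i-5}\}\big)+5^{-i}\Big).
\]
Since $M_2(\bar\mu)<\infty$, exchanging the order of summation shows that
\begin{equation}\label{eq:m}
\sum_j4^jm_j<\infty,\qquad\text{while}\qquad m_{j+1}\le m_j/3,\quad m_j\ge5^{-j}.
\end{equation}

The next lemma says that an almost minimizer has tails comparable to those of $\bar\mu$, outside a set whose cost is controlled by the optimality gap.

\begin{lemma}\label{lem:tails}
Suppose that some measure in $D(\cG)$ has a nonzero absolutely continuous part. There are constants $\ell_0,c,C>0$ and $j_0$ with the following property. Let $M_2(\nu)\le M$ and $\cG(\nu)\le\ell_0$. After a shift of the variable $x$, there are a Borel set $E$, a Borel function $w:\R^d\to[0,\infty]$ and numbers $b_j\ge0$ such that, with
\[
\Omega_j=\{|x|>2^j\},\qquad s_j=\inf_{x\in\Omega_j}\frac{w(x)}{|x|},
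\]
we have for all $j\ge j_0$:
\begin{itemize}
\item[(a)] $s_j\ge c$ and $\displaystyle\int_Ew\,d\nu+\sum_{i\ge j_0}b_i\le C\,\cG(\nu)$;
\item[(b)] $\nu(\Omega_j\setminus E)\le Cm_j$;
\item[(c)] $\displaystyle\int_{\Omega_j}\frac{2^j}{|x|}\,\rho^q\,dx\le Cs_j2^jm_j+b_j$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: uniform nondegeneracy.} We claim that, for suitable constants $\ell_0,a,R,c>0$, the density $\rho$ of every measure in $\mathcal S=\{M_2\le M,\ \cG\le\ell_0\}$ satisfies
\begin{equation}\label{eq:nondeg}
|\{\rho>a\}\cap B_R|\ge c .
\end{equation}
If $q\ge1$, take $\ell_0=1$. The set in \eqref{eq:nondeg} has mass at least $1/2$ when $R$ is large and $a$ is small. The densities in $\mathcal S$ are equi-integrable by \eqref{eq:pressure} and the moment bound, and the claim follows.

If $q<1$, fix $\eta\in D(\cG)$ with $\cU_q(\eta)<0$, and let $X\sim\nu$ and $Y\sim\eta$ be independent. The law of $(1-t)X+tY$ is a mixture of translates of the law of $tY$. By concavity of $r\mapsto r^q$, its internal energy is at most $t^{d/\beta}\cU_q(\eta)$. Since $\cG\ge0$,
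\[
0\le(1-t)\Phi(\nu)+t\,\Phi(\eta)+\kappa\,t^{d/\beta}\,\cU_q(\eta).
\]
As $d/\beta<1$, a small fixed $t$ shows that $\inf\Phi>0$. Put $\ell_0=\frac12\inf\Phi$. On $\mathcal S$ we then have $\kappa\beta\int\rho^q=\Phi(\nu)-\cG(\nu)\ge\ell_0$. On the other hand,
\[
\int\rho^q\le\int_{|x|>R}\rho^q+a^q|B_R|+|\{\rho>a\}\cap B_R|^{1-q}.
\]
By \eqref{eq:holder}, we obtain \eqref{eq:nondeg} for $R$ large and $a$ small.

Now let $\nu\in\mathcal S$, and take $V,\hat\rho,\hat\nu$ from Lemma~\ref{lem:proj}. Then $\hat\nu\in\mathcal S$. By \eqref{eq:nondeg}, the convex set $\{\hat\rho>a\}\cap B_R$ contains a ball of some fixed radius $2r_0$. We move the origin to a point of the concentric ball $B'$ of radius $r_0$. The point is arbitrary for $q\ge1$ and is chosen in Step 3 for $q<1$. Thus $\hat\rho>a$ on $B_{r_0}$.

The convex set $\{\hat\rho\ge a/2\}$ contains $B_{r_0}$ and has volume at most $2/a$, so it lies in a fixed ball $B_{R_0}$. Hence $V(0)<-U'(a)<-U'(a/2)<V$ on $\partial B_{R_0}$. By convexity along rays, there are constants $c_0>0$ and $R_1\ge1$ with
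\begin{equation}\label{eq:growth}
V(x)\ge2c_0|x|\qquad\text{for }|x|\ge R_1 .
\end{equation}
We always take $2^{j_0}\ge R_1$.

\smallskip
\emph{Step 2: the case $q\ge1$.} Set
\[
w(x)=|x|,\qquad E=\{|x|>R_1:\ \rho(x)>e^{-c_0|x|}\},\qquad b_j=\int_{E\cap\Omega_j}\frac{2^j}{|x|}\rho^q .
\]
On $E$, \eqref{eq:growth} gives $U(\rho)+V\rho\ge c(|x|\rho+\rho^q)$. Also $\sum_jb_j\le2\int_E\rho^q$, so (a) follows from \eqref{eq:B}. On $\Omega_j\setminus E$ we have $\rho^q\le\rho\le e^{-c_0|x|}$. Since $m_j\ge5^{-j}$, this gives (b) and (c).

\smallskip
\emph{Step 3: the set $E$ for $q<1$.} Put $w=V/(q\beta)$, so that $\hat\rho=w^{-\beta}$ and $\hat\rho^q=w\hat\rho$. By \eqref{eq:growth}, $s_j\ge c$. On $B_{r_0}$ we have $w\le w_0:=a^{-1/\beta}$. If $t=w(x)/w_0<1$, then $w\le2w(x)$ on the ball of center $(1-t)x$ and radius $tr_0$, whence $1\ge c\,w(x)^{d-\beta}$. This proves that $\hat\rho\le C$.

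Let $\Lambda=(2/q)^\beta$, and let $E_1$ be the union of $\{\rho>\Lambda\hat\rho\}$ and a Lebesgue null set carrying $\nu^s$. Almost everywhere on $E_1$ we have $\rho^q\le qw\rho/2$, and therefore $U(\rho)+V\rho\ge q\beta w\rho/2$. By \eqref{eq:B},
\begin{equation}\label{eq:E1}
\int_{E_1}w\,d\nu+\int_{E_1}\rho^q\le C\,\cG(\nu),\qquad\text{and}\qquad\nu\le\Lambda\hat\nu\ \text{ outside }E_1 .
\end{equation}

Lemma~\ref{lem:proj}, applied to $\bar\mu\in\mathcal S$, shows that $\bar\mu$ has no singular part. Let $T=\nabla\varphi$ be the Brenier map from $\hat\nu$ to $\bar\mu$, and let $A=D^2\varphi$. We evaluate $\cG$ at the midpoint of the geodesic, in the original coordinates. Total convexity of $\Phi$ and \eqref{eq:mccann} give
\[
0\le\frac12\cG(\hat\nu)-\kappa\beta\int\hat\rho^q\,\Gamma(A)\,dx,\qquad
\Gamma(A):=\det\Big(\frac{I+A}2\Big)^{1/\beta}-\frac{1+(\det A)^{1/\beta}}2 .
\]
By Minkowski's determinant inequality and $\beta>d$, the function $\det^{1/\beta}$ is concave on positive semidefinite matrices and strictly concave on positive definite ones. So $\Gamma$ is nonnegative and nondecreasing along segments issuing from $I$. It also has a positive minimum on the sphere $\|A-I\|=\frac12$ of the operator norm. Hence
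\[
\int_Z\hat\rho^q\le C\,\cG(\nu),\qquad Z:=\{x:\ \hat\rho(x)>0,\ \|A(x)-I\|\ge\tfrac12\}.
\]

Since $a\int_{B'}|T|^2\le M$, we can choose the new origin in $B'$ so that $\varphi$ is differentiable there and $|T(0)|\le C$. We shift only the variable $x$, so $T$ still transports $\hat\nu$ to $\bar\mu$. Define
\[
E_2=\{x:\ \hat\rho(x)>0,\ |T(x)-T(0)|<|x|/8\}.
\]
For almost every $x$ with $\hat\rho(x)>0$, the convexity of $t\mapsto\varphi(tx)$ gives
\[
\langle T(x)-T(0),x\rangle\ge\int_0^1\langle A(tx)x,x\rangle\,dt\ge\frac{|x|^2}2\int_{1/2}^1\mathbf 1_{Z^c}(tx)\,dt .
\]
Thus $\mathbf 1_{E_2}(x)\le4\int_{1/2}^1\mathbf 1_Z(tx)\,dt$ almost everywhere. Moreover $\hat\rho(tx)\ge\min\{\hat\rho(0),\hat\rho(x)\}\ge c\hat\rho(x)$ for $t\in[0,1]$, because $\hat\rho\le C$. It follows that
\begin{equation}\label{eq:E2}
\int_{E_2}\hat\rho^q\le C\int_{1/2}^1\!\int\mathbf 1_Z(tx)\,\hat\rho(tx)^q\,dx\,dt\le C\int_Z\hat\rho^q\le C\,\cG(\nu).
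\end{equation}
If $j_0$ is large and $j\ge j_0$, then $|T|>2^{j-5}$ holds $\hat\nu$-almost everywhere on $\Omega_{j-1}\setminus E_2$. Hence
\begin{equation}\label{eq:good}
\hat\nu(\Omega_{j-1}\setminus E_2)\le m_j .
\end{equation}
Set $E=E_1\cup E_2$. Then \eqref{eq:E1}--\eqref{eq:good} give (b) and $\int_Ew\,d\nu\le C\,\cG(\nu)$.

\smallskip
\emph{Step 4: proof of (c) for $q<1$.} Let $r=2^j$ and $\lambda=\min_{|x|=r}w(x)$, and let $z$ be a point where the minimum is attained. By \eqref{eq:growth}, $\lambda\ge2w(0)$ if $j_0$ is large. Convexity along rays then gives
\begin{equation}\label{eq:ray}
w(x)\ge\frac{\lambda|x|}{2r}\quad\text{for }|x|\ge r,\qquad\text{so that}\qquad\lambda\le2rs_j .
\end{equation}
If $\lambda=\infty$, then $\rho=0$ almost everywhere on $\Omega_j$ by \eqref{eq:B}, and we take $b_j=0$.

Otherwise, consider the convex set $K=\{w\le2\lambda\}$. It contains $0$ and $z$ and lies in $\overline B_{4r}$. For $t\ge1$ we have $\{w\le t\lambda\}\subset tK$, since $w(x/t)\le w(0)+w(x)/t$. Let $\mathsf a$ be the largest $(d-1)$-dimensional volume of a section of $K$ orthogonal to $z$, with $\mathsf a=1$ if $d=1$. One of the points $0,z$ is at distance at least $r/2$ from the hyperplane of that section, so $|K|\ge\mathsf a r/(2d)$. Integrating over the sections of $tK$, we get
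\[
\int_{tK\cap\Omega_j}\frac r{|x|}\,dx\le t^{d-1}\mathsf a\int_{-4tr}^{4tr}\min\Big\{1,\frac r{|u|}\Big\}du\le Ct^{d-1}(1+\log t)\,|K| .
\]
By \eqref{eq:ray}, the sets $\{2^{i-1}\lambda\le w\le2^i\lambda\}$, $i\ge0$, cover $\Omega_j\cap\{\hat\rho>0\}$. Since $\hat\rho^q=w^{1-\beta}$ and $\beta>d$,
\[
\int_{\Omega_j}\frac r{|x|}\,\hat\rho^q\le C\lambda^{1-\beta}|K|\sum_{i\ge0}(1+i)2^{i(d-\beta)}\le C\lambda^{1-\beta}|K| .
\]
The set $K_j=z+\frac1{16}(K-z)$ is contained in $K$ and in $\{\frac{11}{16}r\le|x|\le\frac{21}{16}r\}$. In particular, the sets $K_j$ are pairwise disjoint. As $w\le2\lambda$ on $K_j$, \eqref{eq:good} and \eqref{eq:ray} give
\[
16^{-d}(2\lambda)^{1-\beta}|K|\le2\lambda\,\hat\nu(K_j\setminus E_2)+\int_{K_j\cap E_2}\hat\rho^q\le4rs_jm_j+\int_{K_j\cap E_2}\hat\rho^q .
\]
Since $\rho\le\Lambda\hat\rho$ outside $E_1$, (c) holds with
\[
b_j=C\int_{K_j\cap E_2}\hat\rho^q+\int_{E_1\cap\Omega_j}\frac{2^j}{|x|}\rho^q .
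\]
By \eqref{eq:E1} and \eqref{eq:E2}, $\sum_jb_j\le C\,\cG(\nu)$. This completes the proof of (a).
\end{proof}

\begin{lemma}\label{lem:key}
There are $C$, $j_0$ and a summable positive sequence $\{h_j\}_j$ such that every $\nu\in D(\cG)$ with $M_2(\nu)\le M$ satisfies
\[
\sum_{j\ge j_0:\ \cI_j(\nu)>h_j}\Pi_j(\nu)\le C\,\cG(\nu).
\]
\end{lemma}
\begin{proof}
If all measures in $D(\cG)$ are singular, then $\Pi_j(\nu)=0$. Otherwise take $\ell_0,j_0$ from Lemma~\ref{lem:tails}. If $\cG(\nu)>\ell_0$, then $\sum_j\Pi_j(\nu)\le C\int\rho^q\le C\,\cG(\nu)$ by \eqref{eq:pressure}.

Let $\cG(\nu)\le\ell_0$. Both $\cI_j$ and $\Pi_j$ are translation invariant, so we can use the coordinates of Lemma~\ref{lem:tails}. For $j\ge j_0$ put
\[
a_j=2^jm_j,\qquad t_j=\int_{E\cap\Omega_j}|x|\,d\nu .
\]
By \eqref{eq:m}, $\sum_{i\ge j}a_i\le3a_j$, and by (a), $t_j\le C\,\cG(\nu)$. From (b) we obtain $\int_{\Omega_j\setminus E}|x|\,d\nu\le C_1a_j$. Hence, by \eqref{eq:psi},
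\[
\cI_j(\nu)\le2^{j+1}\int_{\Omega_j}|x|\,d\nu\le2^{j+1}(t_j+C_1a_j).
\]
Define $h_j=2^{j+1}(1+C_1)a_j$, which is summable by \eqref{eq:m}. On the set $\mathcal A=\{j\ge j_0:\cI_j(\nu)>h_j\}$ we have $a_j<t_j$.

If $|y|\le2^j$ and $|x-y|>2^{j+1}$, then $x\in\Omega_j$ and $|x|\le\frac32|x-y|$. So \eqref{eq:psi}, \eqref{eq:pressure}, (b) and (c) give, for $j\in\mathcal A$,
\[
\Pi_j(\nu)\le C\int_{\Omega_j}\frac{2^j}{|x|}\rho^q+C\nu(\Omega_j)\le C\big(s_ja_j+b_j+2^{-j}t_j\big).
\]
The last two terms sum to at most $C\,\cG(\nu)$. To handle the first, let $u>0$ and let $i$ be the smallest element of $\{j\in\mathcal A:s_j>u\}$, if this set is not empty. Then
\[
\sum_{j\in\mathcal A:\ s_j>u}a_j\le3a_i\le3t_i\le3\int_{E\cap\{w>u|x|\}}|x|\,d\nu .
\]
Integrating over $u>0$ gives $\sum_{j\in\mathcal A}s_ja_j\le3\int_Ew\,d\nu\le C\,\cG(\nu)$.
\end{proof}

\subsection{Strong convergence}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
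Let $\nu_n=J_{\tau_n}(\mu_n)$. By Lemma~\ref{lem:weak}, $\{\mu_n\}_n$ converges narrowly to a minimizer, the second moments of $\mu_n$ and $\nu_n$ are bounded by some $M$, and $\sum_n\tau_n\cG(\nu_n)<\infty$. It remains to prove that $|x|^2$ is uniformly integrable.

Take $h_j$ and $j_0$ from Lemma~\ref{lem:key}, or $h_j=0$ and $j_0=0$ if $\kappa=0$. For $k\ge j_0$ define
\[
L_k(\mu)=\sum_{j\ge k}\big(\cI_j(\mu)-h_j\big)_+ .
\]
Lemmas~\ref{lem:step} and~\ref{lem:key} give
\[
L_k(\nu_n)-L_k(\mu_n)\le\sum_{j\ge k:\ \cI_j(\nu_n)>h_j}\big(\cI_j(\nu_n)-\cI_j(\mu_n)\big)\le C\tau_n\cG(\nu_n),
\]
and \eqref{eq:lip} gives $L_k(\mu_{n+1})\le L_k(\nu_n)+C\epsilon_n$. The constants do not depend on $k$ or $n$. Therefore, for every $N$,
\[
\sup_n\sum_{j\ge k}\cI_j(\mu_n)\le\sum_{j\ge k}h_j+\max_{n\le N}L_k(\mu_n)+C\sum_{n\ge N}\big(\tau_n\cG(\nu_n)+\epsilon_n\big).
\]
Letting first $k\to\infty$ and then $N\to\infty$, we see that the left-hand side tends to $0$ as $k\to\infty$.

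By \eqref{eq:psi}, $\sum_{j\ge k}\psi_j(z)\ge|z|^2/64$ when $|z|\ge2^{k+2}$. For large $k$ we also have $\mu_n(B_{2^k})\ge1/2$ for all $n$. Hence
\[
\sup_n\int_{|x|>2^{k+3}}|x|^2\,d\mu_n\le C\sup_n\sum_{j\ge k}\cI_j(\mu_n)\longrightarrow0\qquad\text{as }k\to\infty.\qedhere
\]
\end{proof}

\begin{corollary}
Let $d\ge2$ and let $\cG:\PP\to\R$ be continuous and geodesically convex, with a minimizer. Under \eqref{eq:err1} and \eqref{eq:sum}, $\{\mu_n\}_n$ converges in $W_2$ to a minimizer. This statement is false for $d=1$.
\end{corollary}
\begin{proof}
For $d\ge2$, finite continuous geodesically convex functionals are totally convex \cite[Section 9]{CSS}, so Theorem~\ref{thm:strong} applies with $\kappa=0$. For $d=1$, see Theorem~\ref{thm:sharp}.
\end{proof}

\begin{remark}[Gradient flows]
For $\cG$ as in Theorem~\ref{thm:strong}, the gradient flow $\mu(t)$ starting from any point of $\overline{D(\cG)}$ also converges in $W_2$. Indeed, by the exponential formula \cite[Theorem 4.0.4]{AGS}, $\mu(k+1)$ is within $2^{-k}$ of $(J_{1/N_k})^{N_k}(\mu(k))$ for a suitable $N_k$. So $\{\mu(k)\}_k$ is a subsequence of a sequence satisfying \eqref{eq:err1} and \eqref{eq:sum}. The distance from $\mu(t)$ to a minimizer is nonincreasing, so the whole trajectory converges.
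\end{remark}

\section{Failure of strong convergence}\label{sec:fail}

Both examples rely on the following polygonal form of Baillon's rotation \cite{Baillon}. It allows the axes to be only nearly orthogonal, so that they can be chosen in a cone of monotone functions.

\begin{lemma}\label{lem:polygon}
Let $\{e_k\}_k$ be unit vectors of a Hilbert space with $\sup_{l>k}|\langle e_k,e_l\rangle|=o(k^{-8})$, and let $k_0$ be large enough. List the pairs of integers $(k,i)$ with $k\ge k_0$ and $0\le i<k^2$ in lexicographic order as $(k_n,i_n)$, $n\ge0$. There are points $p_n$ with
\[
p_n,\,p_{n+1}\in[0,1]e_{k_n}+[0,1]e_{k_n+1},\qquad\lim_n\|p_n\|\ge\tfrac12,
\]
and with the following property, where $u_n=p_n-p_{n+1}$. For every positive sequence with $c_{n+1}\le k_n^{-9}c_n$, there is a Lipschitz function $f\ge0=f(0)$, which is a supremum of affine functions with gradients $c_nu_n$, such that $c_nu_n\in\partial f(x)$ for all $x\in[p_n,p_{n+1}]$.
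\end{lemma}
\begin{proof}
With $k=k_n$ and $h=\pi/(2k^2)$, define
\[
\gamma_n=\cos(i_nh)\,e_k+\sin(i_nh)\,e_{k+1},\qquad r_0=1,\quad r_{n+1}=\frac{\cos2h}{\cos h}\,r_n,\qquad p_n=r_n\gamma_n .
\]
Since $\sum_nk_n^{-4}=\sum_{k\ge k_0}k^{-2}$, the sequence $r_n$ decreases to a limit that is at least $1/2$ if $k_0$ is large. We claim that
\begin{equation}\label{eq:margin}
\|u_n\|^2\ge k_n^{-8},\qquad\langle u_n,x-p_{n+1}\rangle\le-k_n^{-8}\quad\text{for }x\in\{0\}\cup\{p_m:m\ge n+2\}.
\end{equation}

Suppose first that the $e_k$ are orthonormal. In the plane of $e_k$ and $e_{k+1}$, the unit vector at angle $s$ beyond $\gamma_{n+1}$ has inner product with $u_n$ equal to
\[
r_n\cos(h+s)-r_{n+1}\cos s=r_n\tan h\,\sin(h-s).
\]
In particular $\|u_n\|=r_n\tan h$. For $s\in[0,\pi/2]$ this inner product is at most $\alpha_n:=\langle u_n,\gamma_{n+1}\rangle=r_n\tan h\sin h$. The later vectors $\gamma_m$ that leave this plane project onto $[0,1]e_{k+1}$. So $\langle u_n,\gamma_m\rangle\le\alpha_n$ for all $m>n$. For $x$ as in \eqref{eq:margin} it follows that
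\[
\langle u_n,x-p_{n+1}\rangle\le-(r_{n+1}-r_{n+2})\alpha_n=-\big(\tfrac32+o(1)\big)r_n^2h^4\le-2k^{-8}.
\]
In the general case each of these inner products changes by $o(k^{-8})$, because each $p_m$ involves only two of the vectors $e_l$. This proves \eqref{eq:margin} for large $k_0$. We also have $\|u_n\|\le1$, $\|p_n\|\le2$ and $\|p_n\|-r_n\to0$.

Now put
\[
f_n=\sum_{m\ge n}c_m\|u_m\|^2\le2c_n,\qquad\ell_n(x)=f_{n+1}+c_n\langle u_n,x-p_{n+1}\rangle,\qquad f=\sup_n\ell_n .
\]
Then $\ell_n(p_n)=f_n$ and $\ell_n(p_{n+1})=f_{n+1}$. For $x$ as in \eqref{eq:margin}, we have $\ell_n(x)\le2c_{n+1}-k_n^{-8}c_n\le0$. For $m<n$, we have
\[
\ell_n(p_m)\le f_{n+1}+4c_n\le f_{n+1}+c_{n-1}\|u_{n-1}\|^2\le f_m .
\]
Hence $f(p_m)=f_m$ for all $m$, and by convexity $f=\ell_n$ on $[p_n,p_{n+1}]$. Finally $f(0)\le0$, and $f\ge0$ because $\ell_n\to0$ pointwise.
\end{proof}

\subsection{General functionals}

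\begin{proof}[Proof of Theorem~\ref{thm:sharp}, case 1]
Apply Lemma~\ref{lem:polygon} in $L^2(0,1)$ to the nondecreasing functions $e_k=2^{k^2}\mathbf 1_{(1-4^{-k^2},1)}$, which satisfy $\langle e_k,e_l\rangle=2^{k^2-l^2}$ for $l>k$. Since $\sum_m\tau_m=\infty$, we can group the stepsizes into consecutive finite blocks whose sums $1/c_n$ satisfy $c_{n+1}\le k_n^{-9}c_n$. Let $f$ be the corresponding function. Its proximal sequence from $x_0=p_0$ is given by $x_{m+1}=x_m-\tau_mc_nu_n$ during the $n$-th block. It moves along $[p_n,p_{n+1}]$ and reaches $p_{n+1}$ at the end of that block.

For $\mu$ concentrated on the first coordinate axis, let $Q_\mu$ be its quantile function and set $\cG(\mu)=f(Q_\mu)$. Set $\cG=+\infty$ elsewhere. The map $\mu\mapsto Q_\mu$ is an isometry onto the cone of nondecreasing functions. So $\cG$ is lower semicontinuous and minimal at $\delta_0$, and it is finite and Lipschitz if $d=1$.

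Given a base $\eta\in\PP$, choose $Y\sim\eta$ and $\Theta$ uniform on $(0,1)$ such that the first coordinate of $Y$ is a nondecreasing function of $\Theta$. For every $\mu$ on the axis, $(Q_\mu(\Theta),0,\dots,0)$ is optimally coupled with $Y$. The resulting generalized geodesics interpolate quantile functions linearly, so $\cG$ satisfies (H).

Each $x_m$ is nondecreasing. The measures $\mu_m$ with $Q_{\mu_m}=x_m$ therefore form the exact JKO sequence. They satisfy $\mu_m(\{0\})\to1$ and $\limsup_mW_2(\mu_m,\delta_0)\ge1/2$.
\end{proof}

\subsection{The critical exponent}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, case 2]
Let $d\ge3$ and $q=1-1/d$, so that $\cU_q(\mu)=-d\int\rho^q$. We write $r=|x|$.

\smallskip
\emph{Step 1: a profile with separated scales.} For $k\ge1$ let
\[
A_k=e^{k^4},\qquad R_k=A_k^{d-1},\qquad\phi_k(r)=\big(\min\{r,R_{k+1}\}-R_k\big)_+ .
\]
For a constant $a>0$ define
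\[
v(r)=a\sum_{k\ge1}A_k\Big(\mathbf 1_{\{r>R_k/2\}}+\frac{\phi_k(r)}{R_{k+1}}\Big),\qquad V(r)=a+\int_0^rv .
\]
We have $V(r)\ge aA_kr/2$ for $r\ge R_k$, and $v(r)\le CA_k$ for $r\le R_{k+1}/2$. The first bound gives, for $b\in\{d-1,d\}$,
\begin{equation}\label{eq:shell}
\int_{|x|>R_k}V^{-b}\,r^{b-d}\,dx\le C\sum_{l\ge k}A_l^{-b}\log R_{l+1}\le Ck^4A_k^{-b}.
\end{equation}
We fix $a$ so that $\mu^\circ=V^{-d}dx$ is a probability measure. Let $\lambda$ be the law of $|x|$ under $\mu^\circ$. We work in $L^2(\lambda)$, and we denote by $\mathcal K$ its cone of nonnegative nondecreasing functions. Since $d>2$, \eqref{eq:shell} gives $\|v\|^2\le C+C\sum_kk^4A_{k+1}^2A_k^{-d}<\infty$. Thus $v\in\mathcal K$.

Integrating over $R_{k+1}/4<r<R_{k+1}/2$, where $V\le CA_kr$, we find
\begin{equation}\label{eq:norm}
\|\phi_k\|\ge cR_{k+1}A_k^{-d/2}.
\end{equation}
Let $e_k=\phi_k/\|\phi_k\|\in\mathcal K$. For $l>k$, \eqref{eq:shell} and \eqref{eq:norm} give
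\[
0\le\langle e_k,e_l\rangle\le\|e_k\|_\infty\,\lambda\big((R_{k+1},\infty)\big)^{1/2}\le Ck^2(A_k/A_{k+1})^{d/2}.
\]
As $A_k/A_{k+1}\le e^{-4k^3}$, Lemma~\ref{lem:polygon} applies to these vectors.

\smallskip
\emph{Step 2: a nonnegative functional that nearly vanishes on the polygon.} For $\mu\in\PP$, let $Q_\mu\in\mathcal K$ be the monotone map that transports $\lambda$ to the law of $|x|$ under $\mu$. Then $\|Q_\mu-Q_\eta\|\le W_2(\mu,\eta)$, with equality for radial measures. Define
\[
\cD(\mu)=(d-1)\langle v,Q_\mu\rangle+\cU_q(\mu).
\]
A radial measure $\mu$ with $Q_\mu=\phi$ is the image of $\mu^\circ$ under $x\mapsto\phi(r)x/r$. Its absolutely continuous part comes from the set $\{\phi'>0\}$, and a change of variables gives
\[
\cU_q(\mu)=-d\int V^{1-d}(\phi')^{1/d}(\phi/r)^{1-1/d}\,dx .
\]
By Tonelli's theorem, $(d-1)\int_0^\infty v\,\phi\,V^{-d}r^{d-1}dr=\int_0^\infty V^{1-d}\,d(r^{d-1}\phi)$. Dropping the singular part of the measure $d(r^{d-1}\phi)$, we get
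\begin{equation}\label{eq:deficit}
\cD(\mu)\ge\int V^{1-d}\Big[\phi'+(d-1)\frac\phi r-d\,(\phi')^{1/d}\Big(\frac\phi r\Big)^{1-1/d}\Big]dx,
\end{equation}
with equality if $\phi$ is Lipschitz. The bracket is nonnegative by the arithmetic--geometric mean inequality. Averaging a measure over rotations preserves $Q_\mu$ and does not increase $\cU_q$. Therefore $\cD\ge0$ on all of $\PP$, and $\cD(\delta_0)=0$.

For $\phi=\phi_k$ the bracket vanishes on $(0,R_k)$. It is at most $R_k/r$ on $(R_k,R_{k+1})$, and at most $(d-1)R_{k+1}/r$ beyond. By \eqref{eq:shell} with $b=d-1$, the integral in \eqref{eq:deficit} is then at most $Ck^4$. By \eqref{eq:norm}, for $\phi=e_k$ it is at most
\[
Ck^4A_k^{d/2}A_{k+1}^{1-d}\le CA_{k+1}^{1-d/2}e^{-k^3}.
\]
Let $\mu_n$ be the radial measure with $Q_{\mu_n}=p_n$. The bracket is convex and positively homogeneous in $\phi$, so
\begin{equation}\label{eq:small}
\cD(\mu_{n+1})\le CA_{k+1}^{1-d/2}e^{-k^3},\qquad k=k_n .
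\end{equation}

\smallskip
\emph{Step 3: the functional and the errors.} Choose
\[
c_n=A_{k_n+1}^{1-d/2}\,k_n^{-9(i_n+1)},\qquad\tau_n=1/c_n .
\]
Since $k^2\log k=o(k^3)$, we have $c_{n+1}\le k_n^{-9}c_n$ for all $n$ if $k_0$ is large. With $f$ from Lemma~\ref{lem:polygon}, define
\[
\Phi(\mu)=(d-1)\langle v,Q_\mu\rangle+f(Q_\mu),\qquad\cG(\mu)=\Phi(\mu)+\cU_q(\mu)=\cD(\mu)+f(Q_\mu).
\]
Then $\Phi$ is Lipschitz and $\cG\ge0=\cG(\delta_0)$.

We check that $\Phi$ is totally convex. It is the supremum of functionals of the form $\langle\zeta_n,Q_\mu\rangle+\mathrm{const}$, where
\[
\zeta_n=(d-1)v+c_np_n-c_np_{n+1}.
\]
By \eqref{eq:norm}, the coefficient of $e_l$ in the series defining $v$ is at least $cA_l^{1-d/2}$. For $l\in\{k_n,k_n+1\}$ this exceeds $c_n$ if $k_0$ is large. So $\zeta_n\in\mathcal K$, and $\zeta_n$ is a nonnegative superposition of indicators $\mathbf 1_{(t,\infty)}$. For $X\sim\mu$,
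\[
\langle\mathbf 1_{(t,\infty)},Q_\mu\rangle=\inf_{s\ge0}\big\{s\,\lambda((t,\infty))+\E(|X|-s)_+\big\},
\]
which is a convex function of $X$. Hence $\Phi$ is totally convex, and $\cG$ satisfies (H).

Finally, $p_{n+1}$ is the proximal point of $p_n$ for $f$ with stepsize $\tau_n$. So, for every $\eta\in\PP$,
\begin{align*}
\cG(\eta)+\frac{W_2^2(\eta,\mu_n)}{2\tau_n}
&\ge f(Q_\eta)+\frac{\|Q_\eta-p_n\|^2}{2\tau_n}\ge f(p_{n+1})+\frac{\|u_n\|^2}{2\tau_n}\\
&=\cG(\mu_{n+1})+\frac{W_2^2(\mu_{n+1},\mu_n)}{2\tau_n}-\cD(\mu_{n+1}).
\end{align*}
Thus \eqref{eq:err2} holds with $\epsilon_n^2=2\tau_n\cD(\mu_{n+1})$. By \eqref{eq:small}, $\epsilon_n^2\le Ck^{9k^2}e^{-k^3}$ for $k=k_n$. Each value of $k$ occurs $k^2$ times, so $\sum_n\epsilon_n<\infty$. The stepsizes at least double at each step, so $\sum_n\tau_n=\infty$ and $\sigma_n\le\tau_n$, which gives \eqref{eq:weighted}. However, $\mu_n(\{0\})\to1$, while $\lim_nW_2(\mu_n,\delta_0)=\lim_n\|p_n\|\ge1/2$.
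\end{proof}

\section{Inexact proximal-gradient algorithm}\label{sec:pg}

Let $F:\R^d\to\R$ be convex with $L$-Lipschitz gradient. Let $\cH$ be proper, lower semicontinuous and convex along generalized geodesics, with JKO operator $J_{\tau,\cH}$. We set
\[
\cG=\cE_F+\cH,\qquad S_\tau=J_{\tau,\cH}\circ(I-\tau\nabla F)_\# .
\]
The following inequality is proved in \cite[Section 4]{DNV}, building on \cite{SKL}, when $D(\cH)$ consists of absolutely continuous measures. Working with couplings makes that assumption unnecessary.

\begin{lemma}\label{lem:pg}
Let $0<\tau\le1/L$, $\mu\in\PP$ and $\nu=S_\tau(\mu)$. For all $\eta\in D(\cG)$,
\[
W_2^2(\nu,\eta)+(1-\tau L)W_2^2(\nu,\mu)+2\tau\big(\cG(\nu)-\cG(\eta)\big)\le W_2^2(\mu,\eta).
\]
\end{lemma}
\begin{proof}
Let $\tilde\mu=(I-\tau\nabla F)_\#\mu$ and $N=\tau^2\int|\nabla F|^2d\mu$. If $(X,Z)$ is an optimal coupling of $\mu$ and $\eta$, the convexity of $F$ gives
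\[
W_2^2(\tilde\mu,\eta)\le\E|X-\tau\nabla F(X)-Z|^2\le W_2^2(\mu,\eta)+2\tau\big(\cE_F(\eta)-\cE_F(\mu)\big)+N .
\]
By gluing, choose $X\sim\mu$ and $Y\sim\nu$ such that $(X-\tau\nabla F(X),Y)$ is an optimal coupling. The inequality $F(Y)\le F(X)+\langle\nabla F(X),Y-X\rangle+\frac L2|Y-X|^2$ gives
\[
W_2^2(\tilde\mu,\nu)=\E|X-\tau\nabla F(X)-Y|^2\ge(1-\tau L)W_2^2(\mu,\nu)+2\tau\big(\cE_F(\nu)-\cE_F(\mu)\big)+N .
\]
It remains to insert both bounds into \eqref{eq:evi} for $\cH$ with input $\tilde\mu$.
\end{proof}

\begin{theorem}\label{thm:pg}
Suppose that $\cG$ has a minimizer, $\tau_n\le1/L$, \eqref{eq:sum} holds, and $W_2(\mu_{n+1},S_{\tau_n}(\mu_n))\le\epsilon_n$ for all $n$.
\begin{enumerate}
\item The sequence $\{\mu_n\}_n$ converges to a minimizer in $W_p$ for all $p\in[1,2)$, and \eqref{eq:rate} holds with $S_{\tau_n}$ in place of $J_{\tau_n}$.
\item If $\cH=\Phi+\kappa\,\cU_q$ with $\Phi$ lower semicontinuous and totally convex, $\kappa\ge0$ and $q\ne1-1/d$ admissible, then the convergence holds in $W_2$.
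\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pg}, $\nu_n=S_{\tau_n}(\mu_n)$ satisfies \eqref{eq:abstract}, so Lemma~\ref{lem:weak} gives the first part. The map $I-\tau_n\nabla F$ is $1$-Lipschitz and $\psi_j(z)$ is nondecreasing in $|z|$. So the explicit step does not increase $\cI_j$, and Lemma~\ref{lem:step} applied to $\cH$ yields
\[
\cI_j(\nu_n)\le\cI_j(\mu_n)+2\kappa\tau_n\Pi_j(\nu_n).
\]
Since $\cE_F+\Phi$ is lower semicontinuous and totally convex, Lemma~\ref{lem:key} applies to $\cG$. The proof of Theorem~\ref{thm:strong} now goes through unchanged.
\end{proof}

\section*{Conclusions}

For a totally convex functional plus an admissible internal energy $\cU_q$, the inexact JKO scheme always converges in $W_2$ if and only if $q\ne1-1/d$. Convexity along generalized geodesics alone gives convergence in $W_p$ for $p<2$, and this range cannot be enlarged.

Two questions remain open. Our example at the critical exponent uses rapidly growing stepsizes, and we have not decided whether strong convergence can also fail there with constant ones. Theorem~\ref{thm:strong} also does not cover internal energies other than $\cU_q$, such as the density constraint $\rho\le1$, whose pressure is not a function of the density.

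\end{document}
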